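# Dense Precision Matrix Estimation without Signal Conditions: Weighted Ridge, Consistency, and a Low-Degree Barrier at √n Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a dense precision matrix of $p$ outcomes from $n\le p$ iid sub-Gaussian observations of an approximate $K$-factor model. The loadings and idiosyncratic variances are arbitrary. The idiosyncratic correlation matrix needs only known upper and lower bounds on its eigenvalues.

If $n\ge CK^2\log p$, a ridge estimator with outcome-specific weights approximates the precision matrix in every direction within a factor $C(p/n)^2$, whatever the condition number. The weights are computed without estimating factors, in time polynomial in $p$ and in the logarithm of the largest variance inflation factor. If $p/n$ is also bounded, a bias correction consistently estimates all conditional variances and partial correlations.

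When $p/n$ tends to a constant above one, larger convex programs extend these guarantees to $K\le cn$, and no estimator attains them once $K\ge(1+\epsilon)n$. Any estimator that attains them solves a testing problem on which, for $\sqrt n\ll K\le n$, all polynomials of degree below $cK^2/n$ fail. This is evidence, though not proof, that about $\sqrt n$ factors is the limit for polynomial time.

**Keywords:** Interpolation, Approximate Factor Models, Precision Matrix, Heteroskedasticity, Low-Degree Polynomials

## 1 Introduction

Hedging, portfolio choice and partial correlation analysis all depend on the combinations of outcomes that have small variance. These are the directions in which the precision matrix $\Theta=\Sigma^{-1}$ is large. When $p>n$, the sample assigns zero variance to a subspace of dimension at least $p-n$, so real hedges are mixed with spurious ones. High-dimensional theory usually avoids this problem by assuming that $\Theta$ is sparse or bounded.

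Caner, Capponi, Daniele and Stojnic (2025) ask for estimators that are dense, consistent when $p>n$, and free of factor estimation. They identify the diagonal of $\Theta$ as the main obstacle, because regression residuals vanish under interpolation. They assume an exact factor model, noise variances bounded above and below, and a signal-to-noise condition, and they leave approximate factor models open. As the proof of their Theorem 2(iii) shows, their conditions force the largest variance inflation factor,
$$\kappa:=\max_{1\le j\le p}\Sigma_{jj}\Theta_{jj},$$
to tend to one. In the limit, no outcome can be predicted from the others.

We allow any value of $\kappa$, any loadings, any noise variances and dense error correlations. The model then covers two share classes of one firm, or a fund held together with a small basket that it tracks. Standardizing the outcomes does not remove such near-dependencies.

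There are three results.

1. We construct a diagonal matrix that, added to the sample covariance, matches $\Sigma$ in every direction up to a factor $C(p/n)^2$. The polynomial-time version needs $n\ge CK^2\log p$. With only $n\ge CK\log(ep/K)$, it misses at most $CK^2\log p/n$ directions.
2. When $p/n$ is bounded and no direction is missed, a bias correction estimates all entries of $\Theta$ consistently on their natural scale. This resolves the diagonal problem for approximate factor models in that regime.
3. Lower bounds against low-degree polynomials match the requirement $n\gtrsim K^2$ up to logarithms. For $p\ge K^2$ they also match the number of missed directions.

**Previous Literature:** Fan, Liao and Mincheva (2013) use pervasive factors and a sparse, well-conditioned error covariance. Zhang, Cai and Wu (2022), Zhou and Chen (2023) and Li and Shkolnik (2024) estimate the loading space under heteroskedasticity, with incoherence and signal conditions. Finding a minimum-rank factor decomposition is NP-hard in general (Tunçel, Vavasis and Xu, 2023).

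Kong and Valiant (2018) estimate a residual variance without sparsity by polynomial approximation, with bounds that depend on the spectrum of the design. Hong, Li and Pan (2026) study quadratic forms of $\Theta$ when $p>n$. Our bias correction follows the idea of Kong and Valiant. What is new is that the bounded condition number it needs is produced from the data.

The closest work is Kelner, Koehler, Meka and Rohatgi (2024). For $k$-sparse regression on an exact $K$-factor design, they rescale the covariates by repeated halving, using $O((k^2+K)\log p)$ observations. Our first step adapts their halving idea. Their rescaling controls approximately sparse vectors, whereas we must control all directions, which is the role of our second step.

Kelner et al. and Buhai, Ding and Tiegel (2024) also derive low-degree hardness from a sparse negative spike, as Bandeira, Kunisky and Wein (2020) do from a dense one. Our rank-one lower bound is an explicit version of these calculations. The higher-rank bound is the additional ingredient needed to count missed directions.

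Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

## 2 Model and Assumptions

We observe
$$y_t=Af_t+\Psi^{1/2}z_t,\qquad t=1,\dots,n, \tag{1}$$
where $A$ is $p\times K$, $1\le K\le p$, and $\Psi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ with $\sigma_j\ge0$. In matrix form, $Y=FA'+U$ with $U=Z\Psi^{1/2}$.

**Assumption 1.** For a known constant $\rho\ge2$:

(i) The pairs $(f_t,z_t)$ are iid with mean zero, and $f_t$ is independent of $z_t$.

(ii) $Ef_tf_t'=I_K$, and $R:=Ez_tz_t'$ is a correlation matrix with eigenvalues in $[1/\rho,\rho]$.

(iii) The vectors $f_t$ and $z_t$ have sub-Gaussian norm at most $\rho$.

(iv) $\Sigma=AA'+\Psi^{1/2}R\Psi^{1/2}$ is nonsingular.

This is a scale-free form of the approximate factor model of Chamberlain and Rothschild (1983). It does not restrict $A$ or $\Psi$ beyond (iv), and neither needs to be identified.

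Our estimators are indexed by an integer depth $1\le D\le p$, which sets the computing budget. The basic choice is $D=1$. Put $\ell(k):=k\log(ep/k)$, which is increasing on $[1,p]$.

**Assumption 2.** $p\ge n\ge C_0\,\ell(\max(K,D))$ for a sufficiently large constant $C_0$.

*Notation.* Write $\gamma:=p/n$, $S:=Y'Y/n$ and $\tau_j^2:=1/\Theta_{jj}=\min_{v:v_j=1}v'\Sigma v$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|v\|_M^2:=v'Mv$. The vector $v_J$ equals $v$ on $J$ and zero elsewhere, and $I_J$ is the corresponding coordinate projector. The entrywise product is $\circ$, and $x_1^*\ge\dots\ge x_p^*$ are the sorted absolute entries of $x$. Constants $c,C>0$ depend only on $\rho$ unless stated otherwise.

## 3 A Class of Weighted Ridge Estimators

Let $C_1,C_2,C_3$ be the constants of Lemma B.3, and set
$$N(x):=\frac{C_1}{\sqrt n}\sum_{i=1}^p\sqrt{\log(ep/i)}\;x_i^*,\qquad \lambda:=C_2\gamma,\qquad \delta:=C_3\sqrt{\ell(D)/n}.$$
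Here $N$ is the sorted $\ell_1$ norm of Bogdan et al. (2015). Also put $c_1:=1/(64\rho)$ and $c_2:=c_1^2/(4\rho)$.

**Definition 1.**

*Step 1 (units).* Start from $s_j=2\sqrt{\rho S_{jj}}$. Define the penalized nodewise residual
$$T_j(s):=\min_{v:\,v_j=1}\big\{\|Yv\|/\sqrt n+N(s\circ v)\big\}.$$
While some $j$ has $T_j(s)<s_j/(4\sqrt\rho)$, halve that $s_j$.

*Step 2 (weights).* Let $S^{(s)}$ have entries $S_{ij}/(s_is_j)$, and let $\bar S:=S^{(s)}(I+S^{(s)}/\lambda)^{-1}$. With $W=\operatorname{diag}(w)$, let $(\hat w,\hat E)$ maximize $\sum_jw_j$ over $w\in[0,1]^p$ and symmetric $E$, subject to
$$\bar S+E\succeq c_2W,\qquad -\delta W_{JJ}\preceq E_{JJ}\preceq\delta W_{JJ}\quad\text{for all }|J|\le2D. \tag{2}$$

*Step 3 (ridge).* Set
$$\hat\Sigma:=22\big(S+\lambda\operatorname{diag}(s_j^2\hat w_j)\big),\qquad \hat\Theta:=\hat\Sigma^{-1}. \tag{3}$$

Remarks.

1. **Mechanism.** Step 1 finds the order of magnitude of all but $2K$ noise levels, without revealing which are the exceptions. Step 2 assigns as much ridge weight as the data allow. The sampling error $E$ is measured against the unknown weights themselves. This keeps the program convex and lets a weight be arbitrarily small.

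2. **Computation.** The estimator uses neither $K$ nor estimates of factors or loadings. Program (2) is a semidefinite program of size $p^{O(D)}$. On the event of Theorem 1, the total time is polynomial in $p^D$ and $\log\kappa$. A bound on $\log\kappa$ is needed only to set the numerical precision (Appendix A).

## 4 Uniform Consistency

### 4.1 Bounding the Error in Every Direction

Define
$$m_\star:=C_\star\frac{K^2\log(ep/D)}{n},\qquad C_\star:=64C_3^2/c_2^2 .$$

**Theorem 1.** Under Assumptions 1–2, with probability at least $1-p^{-2}$:

(i) $\Sigma\preceq\hat\Sigma$.

(ii) At most $m_\star$ eigenvalues of $\Sigma^{-1}\hat\Sigma$ exceed $C\gamma^2$.

(iii) If $D\ge m_\star$, then
$$\frac{1}{C\gamma^2}\,\Theta\preceq\hat\Theta\preceq\Theta .$$

The condition in (iii) holds with $D=1$ when $n\ge C_\star K^2\log(ep)$. It always holds with $D=K$.

**Corollary 1.** On the event of Theorem 1(iii), simultaneously for all $\mu\neq0$, the portfolio $\omega=\hat\Theta\mu$ satisfies
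$$\frac{\omega'\mu}{\sqrt{\omega'\Sigma\omega}}\ge\frac c\gamma\sqrt{\mu'\Theta\mu}.$$

Remarks.

1. **No signal requirement.** The bounds involve no loading, noise variance or eigenvalue of $\Sigma$. We do not claim that the exponent of $\gamma$ is optimal.

2. **Portfolios.** By (i), the risk of a portfolio is never understated. For bounded $\gamma$, Corollary 1 gives every plug-in portfolio a fixed fraction of the best Sharpe ratio.

### 4.2 Estimation of Diagonal and Off-Diagonal Entries

Suppose that $n$ further observations are available. Splitting one sample in half changes only constants. Divide the new observations into $r$ batches of size $\lfloor n/r\rfloor$, with second-moment matrices $S_1,\dots,S_r$. Define
$$\tilde\Theta:=\hat\Theta+\sum_{k=1}^r(I-\hat\Theta S_k)\cdots(I-\hat\Theta S_1)\,\hat\Theta . \tag{4}$$

**Theorem 2.** Let Assumptions 1–2 hold, with $D\ge m_\star$ and $1\le r\le n/\log p$. Fix at most $p^3$ nonrandom pairs $(a,b)$ of nonzero vectors. With probability at least $1-2p^{-2}$, every pair satisfies
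$$\frac{|a'(\tilde\Theta-\Theta)b|}{\sqrt{a'\Theta a}\,\sqrt{b'\Theta b}}\le e^{-cr/\gamma^2}+(C\gamma r)^{r+2}\sqrt{\frac{\log p}{n}} .$$

In particular, let $\gamma\le\bar\gamma$ and $r=\lfloor\log n/(4\log\log n)\rfloor$. For large $n$, with the same probability,
$$\max_{i,j}\frac{|\tilde\Theta_{ij}-\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le n^{-c'/\log\log n},$$
where $c'>0$ depends only on $\rho$ and $\bar\gamma$.

Remarks.

1. **Targets.** For bounded $\gamma$, all $\tau_j^2$ are ratio-consistent and all partial correlations are consistent, uniformly over outcomes. Ratio consistency also holds for the minimum variance $1/(1_p'\Theta1_p)$, and for $\mu'\Theta\mu$ at a given $\mu$.

2. **Choice of loss.** The loss is entrywise, unlike the row-wise $\ell_2$ loss of Caner et al. Because $R$ is unstructured, each row of $\Theta$ is here a dense regression problem with $p-1$ free coefficients.

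3. **Dimension regime.** Some limit on $p/n$ is needed even without factors. See the lower bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018).

### 4.3 Limits on the Number of Factors

We test $P_0$, under which the $y_t$ are iid $N(0,I_p)$, against $P_1$, under which they are iid $N(0,\Sigma)$ given a random $\Sigma$. Fix $K\ge2$ and $\theta>1$, and put $\beta=1-1/\theta$. Draw a set $J$ of $K$ outcomes uniformly.

*Prior I.* Set $\Sigma=I-\beta vv'$, with $v$ uniform on the unit sphere of $\mathbb R^J$. For this prior put $m=1$ and $Q=vv'$.

*Prior II.* For $1\le m\le K/2$, set
$$\Sigma=I_{J^c}+b(I_J-\beta Q),\qquad b=(1-\beta m/K)^{-1}.$$
Here $Q$ is a uniform rank-$m$ projector in $\mathbb R^J$, conditioned on all entries of $Q-(m/K)I_J$ being at most $C\sqrt m\log K/K$ in absolute value.

Both priors give exact factor models with fewer than $K$ factors, since $I_J-\beta Q=\theta^{-1}I_J+\beta(I_J-Q)$.

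**Lemma 1.** Suppose that an estimator has one of the following properties with probability at least $1-\alpha$, in every Gaussian exact model with at most $K$ factors.

(a) Every $\Theta_{jj}$ is estimated within a factor $\Lambda$.

(b) Fewer than $m/2$ eigenvalues of $\Sigma^{-1}\hat\Sigma$ lie outside $[1,\Lambda]$.

Then polynomial extra work yields a test with both error probabilities at most $\alpha$. In case (a) this holds for Prior I with $\theta>K\Lambda^2$. In case (b) it holds for either prior with $\theta>2\Lambda$.

Let $\chi_D$ be the supremum of $|E_1g-E_0g|/\sqrt{\operatorname{var}_0g}$ over nonconstant polynomials $g(Y)$ of degree at most $2D$. Let $\chi_\infty^2$ be the chi-square divergence of $P_1$ from $P_0$.

**Theorem 3.** For every $\theta>1$:

(i) Under Prior I, if $K\le n$ and $n/p+3nD/K^2<1$, then
$$\chi_D^2\le\frac{n/p}{1-n/p-3nD/K^2}.$$

(ii) Under Prior II, if $K\le n$, $K^2\le p$ and $m\le cK^2/(nD\log^2K)$, then $\chi_D^2\le K^2/p$.

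(iii) Under Prior I, if $K>n+2$, then $\chi_\infty^2\le n/(K-n-2)$.

**Corollary 2.** Let $p/n\to\gamma_0\in(1,\infty)$, and let constants depend also on $\gamma_0$. Consider two goals, each to be met with probability tending to one uniformly under Assumption 1:
$$\text{(G1)}\ \ \Sigma\preceq\hat\Sigma\preceq\Lambda\Sigma\ \text{ for a constant }\Lambda,\qquad \text{(G2)}\ \ \max_j|\tilde\Theta_{jj}/\Theta_{jj}-1|=o(1).$$

(i) If $K\le c\sqrt{n/\log n}$, both goals are met with $D=1$.

(ii) If $K\le cn$, both are met with some $D\le1+CK^2\log n/n$.

(iii) If $C\sqrt n\le K\le n$, meeting either goal solves a testing problem for which $\chi_D=O(1)$ whenever $D\le cK^2/n$.

(iv) If $K\ge(1+\epsilon)n$ for a fixed $\epsilon>0$, no estimator meets either goal.

(v) No orthogonally equivariant estimator meets (G1), even for $K=1$.

Remarks.

1. **Scope of the lower bound.** Theorem 3 is unconditional. Passing from bounded $\chi_D$ to a bound on running time requires the low-degree conjecture for these priors (Hopkins, 2018), which we do not prove. Under that conjecture, the condition $n\gtrsim K^2$ is optimal up to logarithms. For $p\ge K^2$, so is the count in Theorem 1(ii) at $D=1$.

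2. **Interpolation threshold.** For Gaussian data with $\gamma_0<1$, a multiple of $S$ meets (G1) and $(1-p/n)S^{-1}$ meets (G2), for every $K$. The barrier therefore begins where interpolation begins.

3. **Shrinkage comparison.** Part (v) covers ordinary ridge and the linear and nonlinear shrinkage of the sample eigenvalues in Ledoit and Wolf (2004, 2017).

## 5 Conclusion

When $p/n$ is bounded, a dense precision matrix in an approximate factor model can be estimated consistently entry by entry, with no condition on signal strength or noise levels. Polynomial time suffices for up to $c\sqrt{n/\log n}$ factors, and low-degree polynomials fail beyond about $\sqrt n$. Open questions include the best dependence on $p/n$, the best entrywise rate, and practical values for the constants, which we have not optimized.

## Appendix A: Proofs

### Proof of Theorem 1

We work on the events (E1)–(E4) of Lemma B.3. They involve only $F$ and $Z$, so data-dependent changes of units do not affect them. For $a=A'v$ and $x=\sigma\circ v$,
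$$Yv=Fa+Zx,\qquad v'\Sigma v=\|a\|^2+x'Rx\ge\rho^{-1}\sum_j\sigma_j^2v_j^2. \tag{A.1}$$
In particular $\sigma_j\le\sqrt\rho\,\tau_j$.

**Step 1. The scales never fall below the noise levels.** By (E1), the initial scales satisfy
$$\sqrt{\rho\Sigma_{jj}}\le s_j\le4\sqrt{\rho\Sigma_{jj}}.$$
We claim that $s_j\ge\sqrt\rho\,\tau_j$ for all $j$ throughout. This holds initially because $\tau_j^2\le\Sigma_{jj}$.

While the claim holds, $s\ge\sigma$ entrywise. Then (E3) and the monotonicity of $N$ give $\tau_j\le2T_j(s)$. A scale is therefore halved only if $s_j/2>\sqrt\rho\,\tau_j$, which proves the claim. It also shows that each scale is halved at most $\log_2(4\sqrt\kappa)$ times.

Now divide outcome $j$ by its final $s_j$, and keep the same symbols for the rescaled quantities. The eigenvalues of $\Sigma^{-1}\hat\Sigma$ are unchanged. In these units $\sigma_j\le1$ and $\hat\Sigma=22(S+\lambda\hat W)$. The stopping rule gives, with a factor of two to spare,
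$$\frac{\|v\|_\infty}{8\sqrt\rho}\le\frac{\|Yv\|}{\sqrt n}+N(v)\qquad\text{for all }v. \tag{A.2}$$

**Step 2. Few scales are too large.** Let $B:=\{j:\sigma_j<c_1\}$. We show that $|B|<2K$.

Otherwise choose $J\subseteq B$ with $|J|=2K$. Let $\Pi$ project onto $\{v\in\mathbb R^J:A'v=0\}$. Its trace is at least $K$, so $\Pi_{jj}\ge1/2$ for some $j\in J$. The vector $v=\Pi e_j/\Pi_{jj}$ has $v_j=1$, $\|v\|^2\le2$ and $A'v=0$. By (E1) and (B.1), for large $C_0$,
$$\frac{\|Yv\|}{\sqrt n}\le2\sqrt{2\rho}\,c_1<\frac1{16\sqrt\rho},\qquad N(v)\le2C_1\sqrt{\frac{\ell(2K)}n}\le\frac1{16\sqrt\rho}.$$
This contradicts (A.2).

By (A.1) and the definition of $B$, we also have
$$\|v_{B^c}\|^2\le\rho c_1^{-2}\,v'\Sigma v\qquad\text{for all }v. \tag{A.3}$$

**Step 3. Few weights are small.** Diagonalizing $S$ gives
$$x'\bar Sx=\min_v\big\{v'Sv+\lambda\|v-x\|^2\big\}. \tag{A.4}$$
Let $P$, $\pi$ and $E_0$ be as in (E4). We have $PY=PU$, and (E2) gives $\|U\|\le\|Z\|\le\sqrt{n\lambda}$. Hence, for all $x$ and $v$,
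$$\|PUx\|\le\|Yv\|+\sqrt{n\lambda}\,\|x-v\|.$$
Squaring and using (A.4) gives $\bar S\succeq U'PU/(2n)$.

Put $E^\circ=\tfrac12\Psi^{1/2}E_0\Psi^{1/2}$ and $w_j^\circ=\min(1,\sigma_j^2/c_1^2)$. Then $c_1^2W^\circ\preceq\Psi\preceq W^\circ$, and
$$\bar S+E^\circ\succeq\frac\pi2\Psi^{1/2}R\Psi^{1/2}\succeq\frac{\Psi}{4\rho}\succeq c_2W^\circ .$$
By (E4), $\pm E^\circ_{JJ}\preceq\delta\Psi_{JJ}\preceq\delta W^\circ_{JJ}$ for $|J|\le2D$. So $(w^\circ,E^\circ)$ is feasible in (2).

Since $w_j^\circ=1$ outside $B$, optimality gives $\sum_j(1-\hat w_j)\le|B|\le2K-1$. The set $H:=\{j:\hat w_j<1/2\}$ therefore has at most $4K$ elements.

**Step 4. Proof of (i).** Fix $v$, with $a$ and $x$ as in (A.1). Apply the triangle inequality, then (E1), then (E2):
$$\begin{aligned}
\|v\|_\Sigma&\le\big(\|a\|^2+x_H'Rx_H\big)^{1/2}+\sqrt\rho\,\|v_{H^c}\|\\
&\le\frac{2\|Yv-Zx_{H^c}\|}{\sqrt n}+\sqrt\rho\,\|v_{H^c}\|\\
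&\le2\|v\|_S+3\sqrt\lambda\,\|v_{H^c}\|.
\end{aligned}$$
The last line uses $\lambda\ge\rho$. Since $\|v_{H^c}\|^2\le2v'\hat Wv$, the Cauchy–Schwarz inequality gives
$$v'\Sigma v\le(4+18)\,(v'Sv+\lambda v'\hat Wv)=v'\hat\Sigma v.$$

**Step 5. The fitted error has few large eigenvalues on $B$.** If $\hat w_j=0$, the constraints with $|J|\le2$ force row $j$ of $\hat E$ to vanish. Define $G_{ij}=\hat E_{ij}/\sqrt{\hat w_i\hat w_j}$ for $i,j\in B$, with $0/0=0$. Every principal submatrix of $G$ of order at most $2D$ has norm at most $\delta$.

If $D>2K$, then $\|G\|\le\delta\le c_2/2$ by Assumption 2.

If $D\le2K$, we pass from small blocks to large ones, as in Koiran and Zouzias (2014). Split $B$ into $q\le4K/D$ groups of size at most $D$. Each of the $q^2$ blocks of $G$ has norm at most $\delta$ and squared Frobenius norm at most $D\delta^2$. Hence
$$\|G\|_F^2\le q^2D\delta^2\le\frac{c_2^2}4\,m_\star,\qquad \|G\|^2\le q^2\delta^2\le\frac{c_2^2}4\,\frac{m_\star}D .$$

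In both cases, the number $m_0$ of eigenvalues of $G$ above $c_2/2$ is at most $m_\star$. It is zero if $D\ge m_\star$.

**Step 6. Proof of (ii) and (iii).** Consider the vectors $v$ for which $z:=\hat W^{1/2}v_B$ is orthogonal to those $m_0$ eigenvectors. They form a subspace of codimension at most $m_0$. For such $v$, the first constraint in (2) gives
$$c_2\|z\|^2\le v_B'\bar Sv_B+z'Gz\le v_B'\bar Sv_B+\frac{c_2}2\|z\|^2 .$$
By (A.4), (E2) and (A.3),
$$v_B'\bar Sv_B\le v'Sv+\lambda\|v_{B^c}\|^2\le C\lambda\,v'\Sigma v .$$
Therefore $v'\hat Wv\le\|z\|^2+\|v_{B^c}\|^2\le C\lambda\,v'\Sigma v$, and so $v'\hat\Sigma v\le C\gamma^2\,v'\Sigma v$.

The Courant–Fischer theorem gives (ii). When $m_0=0$, inverting this bound and (i) gives (iii). Finally, for $D=K$ we have $m_\star=C_\star K\ell(K)/n\le K$ once $C_0\ge C_\star$. **Q.E.D.**

**Numerical precision.** In Step 1 of Definition 1, it is enough to find a feasible $v$ within $s_j/(8\sqrt\rho)$ of the minimum. Halving remains valid and (A.2) still holds.

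In (2), the variables are bounded and $\|\bar S\|\le\lambda$. The ellipsoid method finds, in time polynomial in $p^D$ and $\log(1/\eta)$, a point whose objective is at least the optimum minus one and which violates the matrix inequalities by at most $\eta I$. The bound $|H|\le4K$ survives.

In Steps 5–6, replace $\hat w_j$ by $\hat w_j+\eta/\delta$. The block constraints then hold exactly, and Step 6 acquires an extra term $O(\eta/\delta)\|v\|^2$. In the rescaled units,
$$\|v\|^2\le\operatorname{tr}(\Theta)\,v'\Sigma v\le16\rho p\kappa\,v'\Sigma v.$$
So $\eta=(p\kappa)^{-C}$ suffices.

### Proof of Corollary 1

We have $\omega'\Sigma\omega\le\omega'\hat\Sigma\omega=\mu'\hat\Theta\mu=\omega'\mu$. The Sharpe ratio is thus at least $\sqrt{\mu'\hat\Theta\mu}$, and Theorem 1(iii) applies. **Q.E.D.**

### Proof of Theorem 2

Condition on a first sample for which Theorem 1(iii) holds. Put $M=\hat\Theta^{1/2}\Sigma\hat\Theta^{1/2}$ and $M_k=\hat\Theta^{1/2}S_k\hat\Theta^{1/2}$. Then $c\gamma^{-2}I\preceq M\preceq I$.

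Normalize $a'\Theta a=b'\Theta b=1$, and let $\bar a=\hat\Theta^{1/2}a$ and $\bar b=\hat\Theta^{1/2}b$. Then $\|M^{-1/2}\bar a\|=\|M^{-1/2}\bar b\|=1$, so $\|\bar a\|,\|\bar b\|\le1$. With $x_0=\bar b$ and $x_k=(I-M_k)x_{k-1}$,
$$a'\tilde\Theta b=\sum_{k=0}^r\bar a'x_k,\qquad a'\Theta b=\bar a'M^{-1}\bar b .$$

**Step 1. Bias.** Summing the geometric series,
$$\Big|\bar a'M^{-1}\bar b-\sum_{k=0}^r\bar a'(I-M)^k\bar b\Big|=\big|\bar a'M^{-1/2}(I-M)^{r+1}M^{-1/2}\bar b\big|\le e^{-cr/\gamma^2}.$$

**Step 2. Sampling error.** By induction,
$$x_k-(I-M)^k\bar b=\sum_{i=1}^k(I-M)^{k-i}(M-M_i)x_{i-1}.$$
The remaining error is therefore $\sum_{i=1}^rq_i'(M-M_i)x_{i-1}$, where $q_i=\sum_{l=0}^{r-i}(I-M)^l\bar a$ and $\|q_i\|\le r$.

The vectors $\hat\Theta^{1/2}y_t$ have sub-Gaussian norm at most $C$, because $M\preceq I$. Each batch has at least $n/(2r)\ge\frac12\log p$ observations. Batch $i$ is independent of $x_{i-1}$. By Lemma B.2 and polarization,
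$$|q_i'(M-M_i)x_{i-1}|\le Cr\,\|x_{i-1}\|\sqrt{r\log p/n}$$
with probability at least $1-p^{-8}$.

By Lemma B.1 on the whole sphere, $\|M_i\|\le C\gamma r$ with the same probability. Then $\|x_{i-1}\|\le(C\gamma r)^{i-1}$. Summing over $i$ and taking a union bound over batches and pairs proves the first claim.

For the stated $r$ and large $n$, we have $C\gamma r\le\log n$, so $(C\gamma r)^{r+2}\le n^{1/4}\log^2n$. The second claim follows by taking the pairs $(e_i,e_j)$. **Q.E.D.**

### Proof of Lemma 1

(a) Reject when the largest estimated diagonal entry exceeds $\Lambda$. Under $P_0$, every $\Theta_{jj}$ equals one. Under Prior I, $\Theta=I+(\theta-1)vv'$, so $\max_j\Theta_{jj}\ge\theta/K>\Lambda^2$.

(b) Reject when $\hat\Sigma$ has at least $m/2$ eigenvalues below one. Under $P_0$, property (b) prevents rejection.

Under $P_1$, property (b) gives $x'\hat\Sigma x\le\Lambda x'\Sigma x$ on a subspace of codimension less than $m/2$. This subspace meets the range of $Q$ in dimension greater than $m/2$. Nonzero $x$ in the intersection satisfy $x'\hat\Sigma x\le2\Lambda\|x\|^2/\theta<\|x\|^2$, so the test rejects. **Q.E.D.**

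### Proof of Theorem 3

**Step 1. Hermite expansion.** Write $\Sigma=I+\Delta$. Under either prior, $\|\Delta\|$ is a constant below one. Let $L_\Delta$ be the likelihood ratio of $n$ observations against $P_0$, and let $L=EL_\Delta$. Gaussian integration gives
$$E_0L_\Delta L_{\tilde\Delta}=\det(I-\Delta\tilde\Delta)^{-n/2}.$$

The odd Hermite components of $L$ vanish. Let $V_d$ be the squared norm of its component of degree $2d$. Then $\chi_D^2=\sum_{d=1}^DV_d$, including for $D=\infty$.

For $0\le u\le1$, the Ornstein–Uhlenbeck operator with correlation $\sqrt u$ maps $L_\Delta$ to $L_{u\Delta}$. It multiplies the component of degree $2d$ by $u^d$. For independent draws $\Delta$ and $\tilde\Delta$, it follows that
$$\sum_{d\ge0}V_du^d=E\det(I-u\Delta\tilde\Delta)^{-n/2}. \tag{A.5}$$

**Step 2. Overlap moments.** Let $h=|J\cap\tilde J|$ and $\nu=K^2/p$. The $l$-th factorial moment of $h$ is at most $\nu^l$. So the expectation of any polynomial in $h$ with nonnegative coefficients is at most its value for a Poisson variable $X$ of mean $\nu$.

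The identity $E[Xg(X)]=\nu Eg(X+1)$ gives $E(X+s)^l\le(\nu+s)E(X+s+1)^{l-1}$ for $s\ge0$. Iterating,
$$E\,h(h+s)^l\le\nu(\nu+s+l)^l . \tag{A.6}$$

**Step 3. Prior I.** Write $(x)_d=x(x+1)\cdots(x+d-1)$. The determinant in (A.5) equals $1-u\beta^2(v'\tilde v)^2$. Given the supports, $(v'\tilde v)^2$ is a product of independent $\mathrm{Beta}(\frac h2,\frac{K-h}2)$ and $\mathrm{Beta}(\frac12,\frac{K-1}2)$ variables. The first is degenerate when $h\in\{0,K\}$. Hence
$$V_d=\beta^{2d}\,\frac{(1/2)_d}{d!}\,\frac{(n/2)_d}{(K/2)_d}\,\frac{E(h/2)_d}{(K/2)_d}.$$
The first two factors are at most one.

If $K\le n$, the third factor is at most $(n/K)^d$. By (A.6), the fourth is at most
$$K^{-d}E\,h(h+2d)^{d-1}\le K^{-d}\nu(\nu+3d)^{d-1}.$$
Thus
$$V_d\le\frac np\Big(\frac np+\frac{3nd}{K^2}\Big)^{d-1},$$
and summing gives (i).

For (iii), bound the fourth factor by one. Gauss's identity gives $\sum_{d\ge1}(x)_d/(y)_d=x/(y-x-1)$ for $y>x+1$. Take $x=n/2$ and $y=K/2$.

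**Step 4. Prior II.** We first check that the conditioning event has positive probability. For a fixed unit vector $x$, concentration on the sphere gives
$$\big|\|Qx\|-\sqrt{m/K}\big|\le C\sqrt{\log K/K}$$
with probability at least $1-K^{-4}$. Apply this to the $K^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, and polarize.

Now $\Delta=-b\beta\big(Q-(m/K)I_J\big)$ and $b<2$. So the entries of $\Delta$ are at most $\eta:=C\sqrt m\log K/K$ in absolute value. With $O=J\cap\tilde J$,
$$|\operatorname{tr}(\Delta\tilde\Delta)^l|=|\operatorname{tr}(\Delta_{OO}\tilde\Delta_{OO})^l|\le\big(\|\Delta_{OO}\|_F\|\tilde\Delta_{OO}\|_F\big)^l\le(h^2\eta^2)^l .$$
Since
$$\det(I-u\Delta\tilde\Delta)^{-n/2}=\exp\Big(\frac n2\sum_{l\ge1}\frac{u^l}l\operatorname{tr}(\Delta\tilde\Delta)^l\Big),$$
its coefficients are dominated by those of $(1-uh^2\eta^2)^{-n/2}$.

For small $c$, the hypotheses imply $D\le n$. They also give $\nu\le1$. For $d\le D$, (A.6) yields
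$$V_d\le\frac{(n/2)_d}{d!}\eta^{2d}Eh^{2d}\le\Big(\frac{2en}d\Big)^d\eta^{2d}\,\nu\,(2d)^{2d}=\nu\,(8end\eta^2)^d\le\nu\,2^{-d}.$$
Summing gives (ii). **Q.E.D.**

### Proof of Corollary 2

For (i) and (ii), split the sample into halves of size $n_1=\lfloor n/2\rfloor$. Apply Theorems 1 and 2 with
$$D=\min\big(K,\lceil C_\star K^2\log(ep)/n_1\rceil\big).$$
Assumption 2 holds for $K\le cn$, and $D=1$ in case (i).

Part (iii) follows from Lemma 1 under Prior I and Theorem 3(i).

For (iv), every test satisfies $P_1(\text{reject})^2\le(1+\chi_\infty^2)P_0(\text{reject})$. By Theorem 3(iii), the two error probabilities cannot both vanish. Lemma 1 then excludes both goals.

For (v), $I-\beta vv'$ is a one-factor model when $v=(e_1-e_2)/\sqrt2$. An equivariant estimator has the same probability of meeting (G1) for every unit vector $v$. The test in Lemma 1(b) would then succeed under Prior I with $K=p$, contradicting Theorem 3(iii). **Q.E.D.**

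## Appendix B: Tail Inequalities

**Lemma B.1** (Vershynin, 2018, Theorem 9.1.1 and Exercise 9.1.8). Let $\Xi$ have $n$ independent isotropic rows with bounded sub-Gaussian norm. Let $T$ be a subset of the unit sphere and $g$ a standard normal vector. With probability at least $1-2e^{-u}$,
$$\sup_{\xi\in T}\big|\|\Xi\xi\|-\sqrt n\big|\le C\Big(E\sup_{\xi\in T}|g'\xi|+\sqrt u\Big).$$

**Lemma B.2** (Rudelson and Vershynin, 2013). Let $\zeta\in\mathbb R^n$ have independent centered entries with bounded sub-Gaussian norm, and let $P$ be a fixed orthogonal projector. With probability at least $1-2e^{-u}$,
$$|\zeta'P\zeta-E\zeta'P\zeta|\le C(\sqrt{nu}+u).$$

Write $|(a,x)|^2:=\|a\|^2+x'Rx$ for $a\in\mathbb R^K$ and $x\in\mathbb R^p$.

**Lemma B.3.** There are constants $C_1,C_2,C_3\ge\rho$, not depending on $C_0$, with the following property. Under Assumptions 1–2, with probability at least $1-p^{-2}$:

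(E1) $\frac12|(a,x)|\le\|Fa+Zx\|/\sqrt n\le2|(a,x)|$ whenever $x$ has at most $4K$ nonzero entries.

(E2) $S\preceq\lambda\Sigma$ and $\|Z\|^2\le n\lambda$.

(E3) $|(a,x)|\le2\big(\|Fa+Zx\|/\sqrt n+N(x)\big)$ for all $a$ and $x$.

(E4) Let $P$ project onto the orthogonal complement of the columns of $F$, and let $\pi=\operatorname{tr}(P)/n$. Then $\pi\ge1/2$, and $E_0:=\pi R-Z'PZ/n$ satisfies $\|(E_0)_{JJ}\|\le\delta$ for all $|J|\le2D$.

**Proof.** Since $\sum_{i\le k}\log(ep/i)\le2\ell(k)$,
$$N(x)\le C_1\sqrt{2\ell(k)/n}\,\|x\|\qquad\text{for }k\text{-sparse }x. \tag{B.1}$$

Let $\tilde g\sim N(0,R)$ and $\Gamma=p^{-1}\sum_j\exp(\tilde g_j^2/4)$. Then $\Gamma\ge1$ and $E\Gamma=\sqrt2$. From $i\exp((\tilde g_i^*)^2/4)\le p\Gamma$ we get $(\tilde g_i^*)^2\le4\Gamma\log(ep/i)$. Hence
$$|\tilde g'x|\le2\sqrt{\Gamma n}\,N(x)/C_1\qquad\text{for all }x. \tag{B.2}$$

Apply Lemma B.1 to $\Xi=[F,\,ZR^{-1/2}]$ and unit vectors $\xi=(a,R^{1/2}x)$, with $u=5\log p$. We use three choices of $T$.

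- For $4K$-sparse $x$, (B.1) and (B.2) bound the expected supremum by $C\sqrt{\ell(K)}$. This gives (E1).
- On the whole sphere, the expected supremum is at most $\sqrt{2p}$. So $\|\Xi\|^2\le Cp$, which gives (E2).
- For $N(x)\le1/2$, it is at most $\sqrt K+2\sqrt n/C_1$. So $\|\Xi\xi\|\ge\sqrt n/2$ when $C_1$ and $C_0$ are large. For unit vectors with $N(x)>1/2$, (E3) is immediate. Homogeneity gives (E3) in general.

For (E4), note that $\pi\ge1-K/n\ge1/2$. Condition on $F$. For a fixed unit vector $x$, apply Lemma B.2 to $\zeta=Zx$, for which $E\zeta'P\zeta=n\pi x'Rx$. For $u\le n$, this gives $|x'E_0x|\le C\sqrt{u/n}$ with probability at least $1-2e^{-u}$.

Take a $1/4$-net of the unit sphere on each support of size $2D$. These nets contain at most $9^{2D}\binom p{2D}\le e^{C\ell(D)}$ points in total. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Taking $u$ to be a large multiple of $\ell(D)$ proves (E4) with failure probability at most $p^{-5}$.

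The total failure probability is at most $7p^{-5}\le p^{-2}$. **Q.E.D.**
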